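# The Lifetime of the Approximate Coupling in Multi-Index Sequential Monte Carlo for Partially Observed SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel and multi-index versions of particle MCMC and SMC² drive several discretizations of a hidden process with the same noise, and weight each observation by the largest of their likelihoods. We ask for how many observations the resulting approximate coupling keeps the discretizations together. For the stochastic heat equation with reaction term $f$ there is a threshold at $\sup f'=\pi^2$. Below it the coupling survives for at least order $1/\epsilon$ observations, where $\epsilon$ bounds the discretization error. Above it, for noisy and frequent data, the lifetime is of exact order $\log(1/\epsilon)$. The discretizations then separate by a distance that does not shrink under refinement, and the target abandons the parameters below the threshold, even if one of them generated the data. This happens although the coupled dynamics are accurate uniformly in time and the importance weights never exceed one. We show that the failure disappears if the maximum is replaced by a power mean of order at most one, or is taken over whole paths.

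## 1 Introduction

We consider Bayesian inference for the state and the static parameter of a stochastic partial differential equation (SPDE) which is observed with noise at $n$ times and has to be discretized. Multilevel [9] and multi-index [11] Monte Carlo (MIMC) methods lower the cost of this problem by estimating differences between the posteriors of neighbouring discretizations. These posteriors can rarely be coupled exactly. Jasra, Kamatani, Law and Zhou [12, 13] therefore introduced an *approximate coupling*. In the form given in [12], one couples the dynamics, replaces the likelihood of each observation by its maximum over the discretizations, and corrects by importance sampling. Jasra, Law and Xu [14] extended this to sequential inference for SPDEs, sampling the target by particle MCMC [1] and SMC² [5].

The error bounds in [12, 13, 14], and the later ones in [4, 17], are for a fixed data set. The maximum keeps the weights below one for every $n$, and this has been read as a sign of stability. It is conjectured in [12, Section 3.4] that the constants there can be made uniform in time. The authors of [4] use the arithmetic mean, ask which choice is best, and describe the maximum as the safer one (Remark 4).

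Our question is whether the approximate coupling remains a coupling as data accumulate. The maximum of several probability densities has mass greater than one, and the excess grows with the distance between them. Each observation therefore rewards the configurations in which the discretizations *disagree*. We study this effect for the heat equation of [14] with a general reaction term $f_\theta$, keeping the discretization, coupling and point observations used there. With $\epsilon$ a bound on the discretization error, we prove the following.

- If the prior gives any mass to $\{\sup f_\theta'>\pi^2\}$, and the data are noisy and frequent, the coupling breaks after order $\log(1/\epsilon)$ observations. This holds for increments in space, in time, or in both. The target is then exponentially unlikely to visit the parameters with $\sup f_\theta'\le\pi^2-\beta$, for any fixed $\beta>0$.
- If the prior lives on $\{\sup f'_\theta\le\pi^2-\beta\}$, or the data are sufficiently uninformative, the lifetime is at least a power of $1/\epsilon$.
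- The arithmetic mean always gives a lifetime of at least order $1/\epsilon$. So does the maximum of the *path* likelihoods, which also keeps the weights below one.

This effect should be distinguished from the loss of coupling under coupled resampling [2, 15], which is a property of a particle algorithm. Here the target distribution itself decouples, so a better sampler is no remedy. The mass of a maximum of densities is Shtarkov's integral from universal coding [19]; see [18] for the Gaussian case. We know of no earlier study of its effect on the approximate coupling.

Section 2 explains the mechanism in a simple case, and Section 3 sets up the problem. The results are in Section 4, and the longer proofs are in the appendix.

## 2 High-Level Discussion of the Mechanism

Suppose that the exact signal is zero, so that the data $y_1,y_2,\dots$ are independent standard Gaussians. With probability $1-\epsilon$, two approximations of the signal are both zero. With probability $\epsilon$ they are *separated*, and equal $v$ and $-v$ at all times. Under either approximate posterior, the expected probability of separation is at most $\epsilon/(1-\epsilon)$ for every $n$.

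Now weight each observation by the power mean of order $q$ of the two likelihoods. The odds of separation become

$$
\frac{\epsilon}{1-\epsilon}\exp\sum_{p=1}^n\Big(\frac1q\log\cosh(qvy_p)-\frac{v^2}{2}\Big).
$$

Each summand has mean $(q-1)v^2/2+O(v^4)$. For the maximum, $q=\infty$, the mean is $v\sqrt{2/\pi}-v^2/2$. Thus for every $q>1$ and small $v>0$, the law of large numbers shows that separation dominates after order $\log(1/\epsilon)$ observations. For the maximum the reward is of first order in the signal-to-noise ratio, while the penalty for fitting the data badly is of second order.

In the SPDE no separated state is built in, and solutions which drift apart resynchronize exponentially fast. The main work is to show that the noise can pull two discretizations apart and hold them apart until time $t$ with probability at least $e^{-Ct}$, where $C$ *does not depend on the mesh*. With observation spacing $\delta$ and noise level $\tau$, the net gain per observation is then at least

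$$
\frac{c}{\tau}-\frac{C}{\tau^2}-C\delta,
$$

which is positive when $1\ll\tau\ll1/\delta$.

## 3 Rigorous Problem Formulation

### 3.1 Model

Let $\mathsf X=L^2(0,1)$, with norm $\|\cdot\|$. Let $A=-\partial_x^2$ with Dirichlet boundary conditions, so that its eigenpairs are $e_j(x)=\sqrt2\sin(j\pi x)$ and $\lambda_j=j^2\pi^2$. The parameter $\theta\in\Theta$ has prior $\nu$. The hidden process solves

$$
du=(-Au+f_\theta(u))\,ds+\sigma_\theta\,dW,\qquad u(0)=u_0\in H_0^1(0,1),
\tag{1}
$$

where $W$ is a cylindrical Brownian motion independent of $\theta$, and $f_\theta$ acts pointwise. For $1/\delta\in\mathbb N$ and $p=1,\dots,n$ we observe

$$
Y_p=m_p(0)+\tau\zeta_p,\qquad m_p(0)=\big(u(p\delta,1/3),\,u(p\delta,2/3)\big),
$$

with independent standard Gaussian vectors $\zeta_p$. Throughout, $t=n\delta$.

We write $\mathsf P$ for the prior law of $(\theta,W)$, and $\mathsf P(G)$ for the integral of $G$. The symbols $\mathbb P$ and $\mathbb E$ refer to data generated by this model, and to any simulation.

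### 3.2 Discretized Model

Let $P_K$ project onto the first $K$ eigenfunctions, and put $O(s)=\int_0^se^{-(s-s')A}dW(s')$. The exponential Euler scheme [16] on the mesh $(K,h)$ is $P_K\hat u$, where

$$
\hat u(s)=e^{-sA}u_0+\int_0^se^{-(s-s')A}f_\theta\big(P_K\hat u(\lfloor s'\rfloor_h)\big)\,ds'+\sigma_\theta O(s).
\tag{2}
$$

Here $\lfloor s\rfloor_h$ is the largest multiple of $h$ not exceeding $s$. Using the same $W$ on all meshes gives the coupling of [14].

An *increment* involves meshes $(K_i,h_i)$, $1\le i\le k$, with $2\le k\le4$ and $\delta/h_i\in\mathbb N$. The finest is $(K_1,h_1)=(K,h)$. The others satisfy $K_i\le K$ and $h_i\in\{h,2h\}$, and $(K_2,h_2)\ne(K,h)$. This covers both multi-index and multilevel increments. We set

$$
\epsilon=\max_i\big(K_i^{-2/5}+h_i^{1/5}\big),
$$

and always take $\epsilon\le1/2$.

Let $u^i$ be the solution on mesh $i$, and $m_p(i)$ its values at the observation points at time $p\delta$. The separation and the accumulated error are

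$$
d_p=\max_{1\le i,i'\le k}|m_p(i)-m_p(i')|,\qquad
\bar d=\frac1n\sum_{p=1}^nd_p,\qquad
B_n=\frac1\tau\sum_{p=1}^n\max_{1\le i\le k}|m_p(i)-m_p(0)|.
$$

### 3.3 The Renormalized Identity and Its Lifetime

Let $g_p(i)$ be the $N(m_p(i),\tau^2I)$ density at $y_p$. For $0\le i\le k$ define

$$
J_i=\prod_{p=1}^ng_p(i),\qquad Z_i=\mathsf P(J_i),\qquad \pi_{n,i}=J_i\mathsf P/Z_i .
$$

Thus $\pi_{n,0}$ is the exact posterior. A positive function $\check J$, called the *envelope*, defines

$$
\check Z=\mathsf P(\check J),\qquad \xi_n=\check J\mathsf P/\check Z,\qquad H_i=J_i/\check J .
$$

For a bounded function $\varphi$ of $\theta$, and signs $c_i=\pm1$ with sum zero, the renormalized identity is

$$
\Delta:=\sum_{i=1}^kc_i\,\pi_{n,i}(\varphi)=\sum_{i=1}^kc_i\,\frac{\xi_n(\varphi H_i)}{\xi_n(H_i)} .
\tag{3}
$$

The estimator $\widehat\Delta$ replaces $\xi_n$ by the empirical measure of $N$ samples. We compare three envelopes, with $i$ ranging over $1,\dots,k$:

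$$
\prod_p\max_ig_p(i),\qquad
\prod_p\Big(\frac1k\sum_ig_p(i)^q\Big)^{1/q},\qquad
\max_i\prod_pg_p(i).
$$

We call them the *stepwise maximum*, the *power mean of order $q$* (geometric for $q=0$) and the *path maximum*. For the stepwise maximum, the law of $\theta$ and the discretized paths under $\xi_n$ is the target of the algorithms in [14].

The discrepancy and the *lifetime* of the coupling are

$$
\mathcal D_n=\mathbb E\max_{1\le i\le k}\|\xi_n-\pi_{n,i}\|_{\rm tv},\qquad
n^\star=\inf\{n:\mathcal D_n>1/2\},
$$

where total variation is the supremum over events.

## 4 Theoretical Results

Put $\Lambda_\theta=\sup_zf_\theta'(z)$, and for $\beta>0$ let $\Theta_\beta=\{\theta:\Lambda_\theta\le\lambda_1-\beta\}$. On $\Theta_\beta$ the equation is *contractive*: two solutions with the same noise approach each other at rate at least $\beta$. We use two assumptions.

**(A1)** The maps $(\theta,z)\mapsto f_\theta(z)$ and $\theta\mapsto\sigma_\theta$ are measurable, and $f_\theta\in C^2(\mathbb R)$. There are $L<\infty$ and $0\le a<\lambda_1$ such that, for all $\theta$ and $z$,

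$$
|f_\theta'(z)|\le L,\qquad |f_\theta''(z)|\le L,\qquad |f_\theta(z)|\le a|z|+L,\qquad L^{-1}\le\sigma_\theta\le L .
$$

**(A2)** $\nu(\Lambda_\theta>\lambda_1)>0$.

Under (A1) alone the coupled dynamics are accurate at all times. Lemma 3 in the appendix gives

$$
\sup_p\mathsf P(d_p)\le C\epsilon,\qquad \mathsf P(B_n)\le Cn\epsilon/\tau .
\tag{4}
$$

Moreover $\mathbb E\pi_{n,0}=\mathsf P$, and Section A.1 shows that $\mathbb E\|\pi_{n,i}-\pi_{n,0}\|_{\rm tv}\le\mathsf P(B_n)$. Hence, for $r>0$,

$$
\mathbb E\,\pi_{n,i}(\bar d>r)\le C\epsilon\Big(\frac1r+\frac n\tau\Big),\qquad
\mathbb E\,\pi_{n,i}(\Theta_\beta)\ge\nu(\Theta_\beta)-\frac{Cn\epsilon}{\tau}.
\tag{5}
$$

So for $n\ll1/\epsilon$ each posterior keeps the discretizations together, and on average gives the contractive parameters their due mass. Our main result is that the approximate coupling does neither.

**Theorem 1.** *Assume (A1)–(A2) and use the stepwise maximum. There are positive constants $r,\tau_0,\kappa_0,\epsilon_0,C_0$, depending only on $\nu$, $u_0$ and the coefficients of (1), with the following property. Suppose that*

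$$
\tau\ge\tau_0,\qquad \tau\delta\le\kappa_0,\qquad \epsilon\le\epsilon_0,\qquad t=n\delta\ge C_0\log(K/h).
$$

*(a) With probability at least $1-3e^{-t}$,*

$$
\xi_n(\bar d\le r)\le e^{-rn/\tau}.
$$

*(b) For each $\beta>0$ there is $\epsilon_1>0$, depending also on $(\beta,\tau,\delta)$, such that if $\epsilon\le\epsilon_1$ then, with probability at least $1-3e^{-t}$,*

$$
\xi_n(\Theta_\beta)\le e^{-rn/\tau}.
$$

*Both statements also hold conditionally on any value of the parameter that generates the data.*

*Proof.* See Sections A.4 and A.5. ∎

**Example 1.** Let $f_\theta(z)=z/2+\theta\sin z$, with $\theta$ uniform on $[0,10]$ and constant $\sigma_\theta$. At $\theta=0$ this is the equation simulated in [14]. Here $\Lambda_\theta=\theta+1/2$, so (A2) holds and $\{\theta\le9\}$ is one of the sets $\Theta_\beta$. Take $\tau,\delta$ as in Theorem 1 and $\log(K/h)\ll n\ll1/\epsilon$. The expected mass of $\{\theta\le9\}$ tends to $0.9$ under every $\pi_{n,i}$. Under $\xi_n$ its mass is exponentially small with high probability, even for data generated at $\theta=0$.

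The next theorem shows that the logarithmic time in Theorem 1 is of the right order. It also shows that neither (A2) nor an upper bound on $\tau\delta$ can be dropped.

**Theorem 2.** *Assume (A1) and use the stepwise maximum. There are $c,\kappa_1>0$, depending only on $(a,L,u_0)$, such that the following hold with constants $C$ independent of $n$ and of the meshes.*

*(a) If $t\le c\log(1/\epsilon)$, then $\mathcal D_n\le C\epsilon^{1/2}$.*

*(b) If $\nu(\Theta_\beta)=1$ for some $\beta>0$, then $\mathcal D_n\le Cn\epsilon$ for all $n$.*

*(c) If $\tau\delta\ge\kappa_1$, then $\mathcal D_n\le Cn\epsilon^{1/2}$ for all $n$.*

*Proof.* See Section A.3. ∎

The other envelopes need no assumption on the dynamics.

**Theorem 3.** *Let the $m_p(i)$ be arbitrary random vectors under $\mathsf P$, with the Gaussian observation model above.*

*(a) For every power mean of order $q\le1$, and for the path maximum, $\mathcal D_n\le8\,\mathsf P(B_n)$.*

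*(b) Use the path maximum and $N$ independent samples from $\xi_n$. There is a set of data $\Omega_n$, with $\mathbb P(\Omega_n^c)\le16\,\mathsf P(B_n)$, such that for $|\varphi|\le1$ and an absolute constant $C$,*

$$
\mathbb E\big[(\widehat\Delta-\Delta)^2\,1_{\Omega_n}\big]\le\frac{C}{N\tau^2}\sum_{p=1}^n\mathsf P(d_p^2).
$$

*Proof.* See Section A.1. ∎

The restriction $q\le1$ is sharp. In the example of Section 2 we have $\mathsf P(B_n)=n\epsilon v$, whereas for $q>1$ the discrepancy $\mathcal D_n$ tends to one along some $n=O(\log(1/\epsilon))$.

**Corollary 1.** *Assume (A1), fix $\tau$ and $\delta$, and refine the meshes so that $\epsilon\to0$ and $\log(K/h)=O(\log(1/\epsilon))$. Then the lifetime is as follows.*

| Envelope | Conditions | Lifetime |
|---|---|---|
| Stepwise maximum | (A2), $\tau\ge\tau_0$, $\tau\delta\le\kappa_0$ | $n^\star\asymp\log(1/\epsilon)$ |
| Stepwise maximum | $\nu(\Theta_\beta)=1$ | $n^\star\gtrsim\epsilon^{-1}$ |
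| Stepwise maximum | $\tau\delta\ge\kappa_1$ | $n^\star\gtrsim\epsilon^{-1/2}$ |
| Power mean with $q\le1$, or path maximum | none | $n^\star\gtrsim\epsilon^{-1}$ |

*Proof.* The lower bounds follow from Theorems 2 and 3 and (4). For the upper bound take $n=\lceil C_0\log(K/h)/\delta\rceil$. Then $\mathbb E\,\xi_n(\bar d\le r)\to0$ by Theorem 1, and $\mathbb E\,\pi_{n,1}(\bar d\le r)\to1$ by (5). Hence $\mathcal D_n\to1$. ∎

### 4.1 MIMC considerations

We now record what Theorem 1 means for the estimators.

**Proposition 1.** *Use the stepwise maximum, and fix data for which $\xi_n(\Theta_\beta)\le e^{-rn/\tau}$. Let $\varphi$ vanish outside $\Theta_\beta$.*

*(a) Suppose that each of the $N$ samples has law $\xi_n$, as for independent sampling or stationary particle MCMC. With probability at least $1-Ne^{-rn/\tau}$, every ratio in (3) is estimated by zero.*

*(b) Run the SMC² algorithm of [14] with $N$ parameter particles and any number of state particles. Let $\widehat Z$ be the product over time of its average weights. With probability at least $1-Ne^{-rn/(2\tau)}$, either every ratio in (3) is estimated by zero, or $\widehat Z<e^{-rn/(2\tau)}\check Z$.*

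*(c) Let $k=2$, $\varphi=1_U$ with $U\subseteq\Theta_\beta$, and $p_i=\pi_{n,i}(U)$. Under independent sampling, the asymptotic variance of $\sqrt N(\widehat\Delta-\Delta)$ is at least $(1-p_1-p_2)^2\Delta^2e^{rn/\tau}$.*

*Proof.* Part (a) is a union bound.

For (b), let $\theta^1,\dots,\theta^N$ be the equally weighted particles. The unbiasedness of unnormalized particle approximations [5, 7] says that

$$
\mathbb E\Big[\frac{\widehat Z}{N}\sum_{j=1}^N1_{\Theta_\beta}(\theta^j)\,\Big|\,Y_{1:n}\Big]=\check Z\,\xi_n(\Theta_\beta).
$$

Apply Markov's inequality.

For (c), the delta method gives the variance $\xi_n(\psi^2)$, where

$$
\psi=\frac{d\pi_{n,1}}{d\xi_n}(\varphi-p_1)-\frac{d\pi_{n,2}}{d\xi_n}(\varphi-p_2).
$$

We have $\xi_n(\psi1_U)=(p_1-p_2)(1-p_1-p_2)$, and the Cauchy–Schwarz inequality finishes the proof. ∎

To escape Theorem 1 by refinement one needs $K/h>e^{t/C_0}$, so that a single path has cost exponential in $n$. For the envelopes of Theorem 3 it is enough that $\epsilon\ll1/n$, and a path then has polynomial cost.

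The path maximum appears in the informal description in [14, Section 2], but the algorithms there use the stepwise maximum. The path maximum is just as easy to run sequentially. If $H_{i,p-1}$ are the weights of a particle after $p-1$ observations, then its next potential and weights are

$$
G_p=\max_iH_{i,p-1}\,g_p(i),\qquad H_{i,p}=H_{i,p-1}\,g_p(i)/G_p,\qquad H_{i,0}=1 .
$$

## 5 Conclusion

Bounded weights do not make an approximate coupling stable. For noisy and frequent data, the stepwise maximum has logarithmic lifetime as soon as the prior charges reaction terms with $\sup f'>\pi^2$. The arithmetic mean and the path maximum do not have this defect.

Our constants are not explicit. We have not treated the borderline $\sup f'=\pi^2$, or non-contractive equations with precise observations. Theorem 3(b) is a first-difference bound for exact samples, and it makes no claim about mixed rates or the mixing of a sampler. The experiment in [14] has a contractive drift, so it is not in conflict with Theorem 1.

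## Appendix A. Main Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the meshes.

### A.1 Integrating over the data

The laws $N(m,\tau^2I)$ and $N(m',\tau^2I)$ are within $|m-m'|/(2\tau)$ in total variation. Also $\max_ig_p(i)\le g_p(1)+\sum_{i=2}^k(g_p(i)-g_p(1))^+$. These two facts give

$$
\int|J_i-J_0|\,dy\le B_n,\qquad
\int\prod_p\max_{1\le i\le k}g_p(i)\,dy\le e^{3n\bar d/(2\tau)}\le e^{3B_n}.
\tag{6}
$$

For $G>0$ we have $\|G\mathsf P/\mathsf P(G)-\pi_{n,0}\|_{\rm tv}\le\mathsf P(|G-J_0|)/Z_0$. The data have density $Z_0$, so the expectation of the left side is at most $\mathsf P(\int|G-J_0|\,dy)$. In particular $\mathbb E\|\pi_{n,i}-\pi_{n,0}\|_{\rm tv}\le\mathsf P(B_n)$, and

$$
\mathcal D_n\le\mathsf P\Big(\int|\check J-J_0|\,dy\Big)+4\,\mathsf P(B_n).
\tag{7}
$$

The stepwise maximum satisfies $\check J\ge J_1$, so $\int|\check J-J_0|\,dy\le e^{3B_n}-1+B_n$. For this envelope, therefore,

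$$
\mathcal D_n\le3\,\mathsf P(e^{3B_n}-1).
\tag{8}
$$

*Proof of Theorem 3.* (a) For the path maximum use $|\check J-J_0|\le\sum_i|J_i-J_0|$ in (7). A power mean with $q\le1$ is at most the arithmetic mean, so $\int\check J\,dy\le1$. Both $\check J$ and $J_0$ dominate $\underline J=\prod_p\min_{0\le i\le k}g_p(i)$, and $\int\underline J\,dy\ge1-2B_n$. Hence $\int|\check J-J_0|\,dy\le4B_n$, and (7) applies again.

(b) Let $\Omega_n=\{\sum_{i=1}^k\mathsf P(|J_i-J_0|)\le Z_0/4\}$. Markov's inequality and (6) give $\mathbb P(\Omega_n^c)\le16\,\mathsf P(B_n)$. On $\Omega_n$ we have $\frac34Z_0\le Z_i\le\check Z\le\frac54Z_0$, so $\xi_n(H_i)\ge3/5$.

Fix $i$ and write $\xi=\xi_n$ and $\bar H=1-H_i$. For a probability measure $\mu$ put

$$
\mathcal T(\mu)=\frac{\mu(\varphi H_i)}{\mu(H_i)}-\mu(\varphi)
=\frac{\mu(\varphi)\mu(\bar H)-\mu(\varphi\bar H)}{\mu(H_i)} ,
$$

so that $|\mathcal T|\le2$. If $\xi^N$ is the empirical measure and $\varsigma_N=\xi^N-\xi$, then

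$$
\xi(H_i)\big[\mathcal T(\xi^N)-\mathcal T(\xi)\big]
=\big[\xi^N(\varphi)+\mathcal T(\xi^N)\big]\varsigma_N(\bar H)+\xi(\bar H)\,\varsigma_N(\varphi)-\varsigma_N(\varphi\bar H).
$$

Given the data, the right side has mean square at most $25\,\xi(\bar H^2)/N$. Since $\sum_ic_i=0$, the error $\widehat\Delta-\Delta$ is a signed sum of the $k$ differences $\mathcal T(\xi^N)-\mathcal T(\xi)$.

Finally, $(\check J-J_i)^2/\check J\le4\sum_{i'}(\sqrt{J_{i'}}-\sqrt{J_i})^2$, and the Gaussian Hellinger formula gives

$$
\int(\sqrt{J_{i'}}-\sqrt{J_i})^2dy\le\frac1{4\tau^2}\sum_pd_p^2 .
$$

Thus $\mathbb E[\xi(\bar H^2)1_{\Omega_n}]\le4\tau^{-2}\sum_p\mathsf P(d_p^2)$, which completes the proof. ∎

### A.2 Estimates for the coupled dynamics

These estimates are auxiliary, and their constants depend only on $(a,L,u_0)$. In this subsection $(K,h)$ is any one of the $k$ meshes. Eigenfunction expansions give

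$$
\begin{gathered}
\|e^{-sA}x\|_\infty\le\|A^{1/2}e^{-sA}x\|\le C(1+s^{-1/2})e^{-\lambda_1s}\|x\|,\qquad
\|e^{-sA}P_Kx\|_\infty\le s^{-1/2}\|x\|_{L^1},\\
\|(I-P_K)x\|_\infty\le CK^{-1/2}\|A^{1/2}x\|,\qquad
\|(I-e^{-sA})x\|\le s^{1/2}\|A^{1/2}x\|.
\end{gathered}
\tag{9}
$$

For an integer $l\ge0$ and $s\ge l$, let $O^{(l)}(s)=\int_l^{(l+1)\wedge s}e^{-(s-s')A}dW(s')$. Let $[\cdot]_j$ be the Hölder norm on $[j,j+1]\times[0,1]$, including the supremum norm, with exponents $2/9$ in time and $4/9$ in space. Define

$$
\chi_l=\sup_{j\ge l}e^{j-l}[O^{(l)}]_j .
$$

The stochastic convolution is Hölder continuous with all exponents below $1/4$ in time and $1/2$ in space [6]. On $[l+1,l+2]$ the process $O^{(l)}$ is a difference of two such convolutions. Afterwards it is smooth and decays at rate $\lambda_1$. So the $\chi_l$ are finite, and they are independent and identically distributed. By Fernique's theorem,

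$$
\mathsf P(e^{c\chi_0^2})<\infty,\qquad
\mathsf P(e^{x(1+\chi_0)})\le e^{C(x+x^2)}\quad(x\ge0).
\tag{10}
$$

Put $c_*=(1-a/\lambda_1)/2$, fix $\rho\in(e^{-c_*},1)$, and set

$$
\Xi_j=1+\sum_{l\le j}\rho^{j-l}\chi_l,\qquad
E_j=\max_{1\le i\le k}\ \sup_{s\in[j,j+1]}\|u^i(s)-u(s)\|_\infty .
$$

Then $[O]_j\le\Xi_j$, and $\Xi_l\le\rho^{l-j}\Xi_j$ for $l\le j$.

Let $U_{l,s}(x)$ be the solution of (1) at time $s$, started from $x$ at time $l$. The process $\hat u$ solves (1) with the extra drift

$$
\mathcal R(s)=f_\theta(P_K\hat u(\lfloor s\rfloor_h))-f_\theta(\hat u(s)).
$$

Differences of solutions satisfy a linear heat equation with a potential in $[-L,\Lambda_\theta]$. By the maximum principle, $U_{l,s}$ preserves the pointwise order, and pointwise

$$
|\hat u(s)-U_{l,s}(x)|\le e^{(s-l)(\Lambda_\theta-A)}|\hat u(l)-x|+\int_l^se^{(s-s')(\Lambda_\theta-A)}|\mathcal R(s')|\,ds'.
\tag{11}
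$$

The same bound, without $\mathcal R$, holds for two exact solutions.

**Lemma 1.** *Assume (A1). For $s\in[j,j+1]$,*

$$
\|u(s)\|_\infty+\|\hat u(s)\|_\infty\le C\Xi_j,\qquad
\|(I-P_K)\hat u(s)\|_\infty+\|\mathcal R(s)\|\le C\epsilon\,\Xi_j .
$$

*Also $\|U_{0,1}(x)\|\le e^{a-\lambda_1}\|x\|+C\Xi_0$, and*

$$
E_j\le C\Xi_j,\qquad E_j\le C\epsilon\sum_{l\le j}e^{(\Lambda_\theta-\lambda_1)(j-l)}\,\Xi_l .
\tag{12}
$$

*Proof.* Put $v=\hat u-\sigma_\theta O$. For a grid point $s\in[j,j+1)$, (A1) gives

$$
\|v(s+h)\|\le\Big[e^{-\lambda_1h}+\frac a{\lambda_1}(1-e^{-\lambda_1h})\Big]\|v(s)\|+Ch\Xi_j
\le e^{-c_*h}\|v(s)\|+Ch\Xi_j .
$$

Since $\rho>e^{-c_*}$, iteration bounds $\|v\|$ at the grid points of $[j,j+1]$ by $C\Xi_j$. The reaction term in (2) therefore has norm at most $C\Xi_j$ on this interval. Then (9) gives

$$
\|A^{1/2}v(s)\|\le C\Xi_j,\qquad
\|(I-P_K)v(s)\|_\infty\le CK^{-1/2}\Xi_j,\qquad
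\|v(s)-v(\lfloor s\rfloor_h)\|\le Ch^{1/2}\Xi_j .
$$

For the noise, $\|O(s)-O(\lfloor s\rfloor_h)\|\le h^{2/9}\Xi_j$. The Jackson–Lebesgue bound for Fourier sums of Hölder functions, applied to the odd extension of $O(s)$, gives $\|(I-P_K)O(s)\|_\infty\le CK^{-4/9}\log(K+1)\,\Xi_j$. This proves the bounds on $\hat u$ and $\mathcal R$.

The bounds on $u$ and $U_{0,1}$ follow in the same way, with Gronwall's inequality in place of the iteration. The second part of (12) follows from (11) with $l=0$ and $x=u_0$. ∎

The next lemma uses order preservation to turn mixing into synchronization, an idea taken from [3, 8]. The entropy bound in its proof is the standard coupling by change of measure [20].

**Lemma 2.** *Assume (A1). For every $\theta$, all $x,y\in\mathsf X$ and all integers $j\ge0$,*

$$
\mathsf P\big(\|U_{0,j}(x)-U_{0,j}(y)\|\,\big|\,\theta\big)\le Ce^{-cj}(1+\|x\|+\|y\|)\,\|x-y\|.
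$$

*Proof.* For $j\le1$ use (11). Let $j\ge2$, and let $\mathcal P$ be the transition kernel over unit time. The process $U_{0,s}(x)+(1-s)e^{-sA}(y-x)$ starts at $y$ and ends at $U_{0,1}(x)$. It solves (1) with an adapted extra drift of norm at most $(L+1)\|x-y\|$. Girsanov's theorem gives

$$
\mathrm{KL}\big(\mathcal P(x,\cdot)\,\|\,\mathcal P(y,\cdot)\big)\le C\|x-y\|^2 .
\tag{13}
$$

Total variation is at most $1-\frac12e^{-\mathrm{KL}}$. So $\|\mathcal P(x,\cdot)-\mathcal P(y,\cdot)\|_{\rm tv}$ is bounded away from one on every ball.

We use Harris' theorem in the following form [10]. Suppose that $\mathcal PV\le bV+C$ with $b<1$, and that the total variation bound above holds on every sublevel set of $V$. Then there is an invariant law $\mu$ such that $|\mathcal P^jF-\mu(F)|\le Ce^{-cj}(1+V)$ whenever $|F|\le1+V$. The constants depend only on those in the hypotheses.

By Lemma 1 this applies with $V=\|\cdot\|$. Take $F(x)=\langle x,e_1\rangle$ and put $F_j=\mathcal P^{j-2}F-\mu(F)$. The squared Hellinger distance is at most the relative entropy. Hence (13) and the Cauchy–Schwarz inequality give

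$$
\begin{aligned}
|\mathcal P^{j-1}F(x)-\mathcal P^{j-1}F(y)|
&\le C\|x-y\|\big(\mathcal P(F_j^2)(x)+\mathcal P(F_j^2)(y)\big)^{1/2}\\
&\le Ce^{-cj}(1+\|x\|+\|y\|)\,\|x-y\|.
\end{aligned}
$$

Since $|e_l|\le le_1$, we have $\|e^{-A}z\|\le CF(z)$ for $z\ge0$. By comparison and order preservation,

$$
\|U_{0,j}(x)-U_{0,j}(y)\|\le C\,F\big(U_{0,j-1}(x\vee y)-U_{0,j-1}(x\wedge y)\big).
$$

Take expectations and apply the previous bound to $x\vee y$ and $x\wedge y$. ∎

Let $\mathcal F_l$ be generated by $\theta$ and the noise up to time $l+1$.

**Lemma 3.** *Assume (A1). Then $\mathsf P(E_j)\le C\epsilon$ for all $j$, and for $0\le l<j$,*

$$
\mathsf P(E_j\mid\mathcal F_l)\le C\,\Xi_l^2\,\big(\epsilon+e^{-c(j-l)}\big).
$$

*Proof.* For $-1\le l<j$, write

$$
\begin{aligned}
\hat u(j)-u(j)={}&U_{l+1,j}(\hat u(l+1))-U_{l+1,j}(u(l+1))\\
&+\sum_{l<l'<j}\Big[U_{l'+1,j}(\hat u(l'+1))-U_{l'+1,j}\big(U_{l',l'+1}(\hat u(l'))\big)\Big].
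\end{aligned}
$$

By Lemma 1 and (11), the two starting points in the summand have norm at most $C\Xi_{l'}$, and are within $C\epsilon\,\Xi_{l'}$ of each other. By Lemma 2, the expected norm of the summand given $\mathcal F_{l'}$ is at most $C\epsilon\,e^{-c(j-l')}\Xi_{l'}^2$.

The first difference vanishes if $l=-1$. Otherwise its expected norm given $\mathcal F_l$ is at most $Ce^{-c(j-l)}\Xi_l^2$. Since $\mathsf P(\Xi_{l'}^2)\le C$ and $\mathsf P(\Xi_{l'}^2\mid\mathcal F_l)\le C\Xi_l^2$, both assertions hold for $\|\hat u(j)-u(j)\|$.

By (9), (11) and Lemma 1,

$$
\sup_{s\in[j+1,j+2]}\|P_K\hat u(s)-u(s)\|_\infty\le C\|\hat u(j)-u(j)\|+C\epsilon\,\Xi_{j+1}.
$$

Sum over the meshes. The remaining cases, $\mathsf P(E_0)$ and $\mathsf P(E_{l+1}\mid\mathcal F_l)$, follow from (12). ∎

### A.3 Proof of Theorem 2

Let $T=\lceil t\rceil\le n$, so that $3B_n\le\lambda\sum_{j<T}E_j$ with $\lambda=3\sqrt2/(\tau\delta)$. We bound the right side of (8).

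(a) By (12), $\sum_{j<T}E_j\le C\epsilon\,e^{CT}\sum_{j<T}(1+\chi_j)$. If $t\le c\log(1/\epsilon)$ with $c$ small, then $T\epsilon\,e^{CT}\le C\epsilon^{1/2}$. Now apply (10).

(b) On $\Theta_\beta$, (12) gives $\sum_{j<T}E_j\le C_\beta\,\epsilon\sum_{j<T}(1+\chi_j)$. So for any prior, (10) yields

$$
\mathsf P(1_{\Theta_\beta}e^{3B_n})\le e^{Cn\epsilon},\qquad C=C(\beta,\tau,\delta).
\tag{14}
$$

Combine this with (8) and $\mathcal D_n\le1$.

(c) We use a weighted form of Khasminskii's argument. We may suppose that $T\le\epsilon^{-1/2}$, since otherwise the claim is trivial. Put

$$
\Upsilon_l=\mathsf P\Big(\exp\Big\{\lambda\sum_{l<j<T}E_j\Big\}\,\Big|\,\mathcal F_l\Big).
$$

We show by backward induction that $\Upsilon_l\le2e^{\Xi_l}$ when $\lambda$ is small. This is clear for $l=T-1$. Telescoping and the induction hypothesis give

$$
\Upsilon_l-1=\sum_{l<j<T}\mathsf P\big((e^{\lambda E_j}-1)\Upsilon_j\mid\mathcal F_l\big)
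\le2\lambda\sum_{l<j<T}\mathsf P\big(E_je^{\lambda E_j+\Xi_j}\mid\mathcal F_l\big).
$$

Fix $\kappa\in(1,1/\rho)$. For small $\lambda$, (12) gives $E_j^{1/2}e^{\lambda E_j+\Xi_j}\le Ce^{\kappa\Xi_j}$. By (10), $\mathsf P(e^{2\kappa\Xi_j}\mid\mathcal F_l)\le Ce^{2\kappa\rho\Xi_l}$. The Cauchy–Schwarz inequality and Lemma 3 now yield

$$
\Upsilon_l-1\le C\lambda\,\Xi_l\,e^{\kappa\rho\Xi_l}\sum_{l<j<T}\big(\epsilon^{1/2}+e^{-c(j-l)/2}\big)\le C'\lambda\,e^{\Xi_l}.
$$

The induction closes if $C'\lambda\le1$, which holds for $\tau\delta\ge\kappa_1$ with $\kappa_1$ large. The same calculation without conditioning, using $\mathsf P(E_j)\le C\epsilon$, gives $\mathsf P(e^{3B_n})-1\le CT\epsilon^{1/2}$. ∎

### A.4 Separating the discretizations

From now on $(K,h)$ is again the finest mesh of the increment.

**Proposition 2.** *Assume (A1), and fix $\theta$ with $\Lambda_\theta>\lambda_1$. There is an integer $m\ge2$ such that, for every $\delta$, every increment with $K\ge m$ and $h\le1/m$, and every $n$ with $t\ge m\log(K/h)$,*

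$$
\mathsf P(\bar d\ge1/m\mid\theta)\ge e^{-mt}.
$$

*Proof.* We perturb the noise in a way that mesh 2 cannot detect, and steer the solution on mesh 1 so that the perturbation grows and then persists.

Drop $\theta$ from the notation. By the growth bound in (A1), $f'<\lambda_1$ somewhere. So there is an interval on which $f'$ is non-constant and takes values in $(\lambda_1,\lambda_1+\log2)$. Choose $z_0$ in it with $f''(z_0)\ne0$.

Let $z_+\equiv z_0$. Choose a $C^1$ path $z_-:[0,1]\to\mathbb R$ with $z_-(0)=z_-(1)=z_0$ and $\int_0^1f'(z_-(s))\,ds<\lambda_1$. Then

$$
G_\pm:=\exp\int_0^1\big(f'(z_\pm(s))-\lambda_1\big)ds
\qquad\text{satisfy}\qquad G_-<1<G_+<2 .
$$

Let $\eta>0$ be small. Choose $K_0$ so that $\bar e=P_{K_0}1$ satisfies $\|\bar e-1\|\le\eta$, and suppose that $K\ge K_0$ and $h\le\eta^2$. In this proof $c$ and $C$ do not depend on $\eta$ or $\delta$. Write $\langle x\rangle=\langle x,e_1\rangle$ and $x^\perp=x-\langle x\rangle e_1$, and define the cone

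$$
\mathcal C=\{x:\|x^\perp\|\le\langle x\rangle\}=\{x:\|x\|\le\sqrt2\,\langle x\rangle\}.
$$

We call the time interval $[j,j+1]$ *block $j$*.

**Step 1: steering.** Suppose that $x=u^1(j)$ has norm at most $\|u_0\|+|z_0|+1$. Let $z\in\{z_+,z_-\}$ be chosen as a function of the noise before time $j$. For $s\in[0,1]$ put

$$
\begin{aligned}
\bar u(s)&=z(s)\bar e+(1-s)e^{-sA}(x-z_0\bar e),\\
w(s)&=z'(s)\bar e+z(s)A\bar e-e^{-sA}(x-z_0\bar e)-P_Kf(\bar u(\lfloor s\rfloor_h)).
\end{aligned}
$$

Then $\bar u$ solves the scheme with $\sigma\,dW$ replaced by $w\,ds$. The norm of $w$ is bounded uniformly in $K$, $h$ and $x$.

Call the block *successful* if $\sup_{s\le1}\|u^1(j+s)-\bar u(s)\|\le\eta$. By Gronwall's inequality, this holds if $\sigma O^{(j)}(j+s)$ stays within $\eta e^{-L}$ of $\int_0^se^{-(s-s')A}w(s')\,ds'$. The Cameron–Martin formula and Jensen's inequality bound the conditional probability of this event below by

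$$
\exp\Big(-\frac1{2\sigma^2}\int_0^1\|w\|^2ds\Big)\,\mathsf P\Big(\sup_{s\le1}\|\sigma O(s)\|\le\eta e^{-L}\Big)\ge p_0>0 .
$$

Here we used that a centred Gaussian measure on a separable Banach space charges every centred ball. The constant $p_0$ depends on $\eta$, but not on the mesh.

A successful block ends within $\eta$ of $z_0\bar e$, so the construction can be repeated. We use $z_+$ in block 0, and work on the event that the first $\lfloor t\rfloor$ blocks succeed. This event has probability at least $p_0^t$. On it,

$$
\|u^1(1-h)-z_0\|\le C\eta,\qquad
\|u^1(j+\lfloor s\rfloor_h)-z(s)\|\le C\eta\quad(j\ge1,\ 0\le s\le1).
\tag{15}
$$

**Step 2: the linearized scheme.** Let $D(0)\in P_K\mathsf X$, and suppose that on $[0,1]$

$$
D'(s)=-AD(s)+P_K\big[V(\lfloor s\rfloor_h)D(\lfloor s\rfloor_h)\big],\qquad
|V|\le L,\quad\|V(\lfloor s\rfloor_h)-f'(z(s))\|\le C\eta .
\tag{16}
$$

By (15) and $|f''|\le L$, this describes the difference between $u^1$ and another solution on mesh 1 during a block $j\ge1$, provided the two share the noise there and start within $C\eta$.

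Gronwall's inequality and (9) give $\|D(s)\|\le e^L\|D(0)\|$ and $\|A^{1/2}D(s)\|\le Cs^{-1/2}\|D(0)\|$. It follows that $\|D(s)-D(\lfloor s\rfloor_h)\|\le C(h/s)^{1/2}\|D(0)\|$; for $s<h$ this is immediate from the first bound. Hence

$$
D'=\big(f'(z)-A\big)D+P_K\mathcal E,\qquad \|\mathcal E(s)\|_{L^1}\le C\eta\,s^{-1/2}\|D(0)\|.
$$

Put $\gamma(s)=\exp\int_0^sf'(z(s'))\,ds'$. Variation of constants and the $L^1$ bound in (9) give

$$
\sup_{s\le1}\|D(s)-\gamma(s)e^{-sA}D(0)\|_\infty\le C\eta\|D(0)\|.
\tag{17}
$$

In particular, for $z=z_\pm$,

$$
|\langle D(1)\rangle-G_\pm\langle D(0)\rangle|\le C\eta\|D(0)\|,\qquad
\|D(1)^\perp\|\le(G_\pm/10+C\eta)\|D(0)\|.
\tag{18}
$$

If $\eta$ is small and $0\ne D(0)\in\mathcal C$, then (18) implies $D(1)\in\mathcal C$ and

$$
\frac{\langle D(1)\rangle}{\langle D(0)\rangle}\in
\begin{cases}[(1+G_+)/2,\ 3]&\text{if }z=z_+,\\ [G_-/2,\ 1]&\text{if }z=z_-.\end{cases}
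\tag{19}
$$

For $s\ge1/2$ we have $\|e^{-sA}x^\perp\|_\infty\le\frac1{10}e^{-\lambda_1s}\|x^\perp\|$. As $e_1(1/3)=\sqrt{3/2}$, (17) also gives, for $D(0)\in\mathcal C$,

$$
D(s,1/3)\ge c\,\langle D(0)\rangle\qquad(1/2\le s\le1).
\tag{20}
$$

**Step 3: a perturbation invisible to mesh 2.** Define the deterministic path $\Psi$ by $\Psi(0)=0$ and

$$
\Psi'(s)=\big[1_{[1-2h,1-h)}(s)-e^{-\lambda_Kh}1_{[1-h,1)}(s)\big]e_K .
$$

Replacing $W$ by $W\pm\Psi$ changes $\sigma O$ only in mode $K$, and only at times in $(1-2h,1)$. At time $1-h$ the change is $\pm\varsigma e_K$, where

$$
\varsigma=\sigma(1-e^{-\lambda_Kh})/\lambda_K,\qquad ch/K^2\le\varsigma\le Ch .
$$

Either $K_2<K$, or $h_2=2h$ and $1-h$ is not a grid point of mesh 2. In both cases all the $m_p(2)$ are unchanged.

Let $u^\pm$ be the solutions on mesh 1 driven by $W\pm\Psi$. Put

$$
D^\pm=u^\pm-u^1,\qquad \Sigma=D^++D^-,\qquad M_j=\max_\pm\|D^\pm(j)\|.
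$$

With $\Phi=\int_0^he^{-sA}ds$ and $x=u^1(1-h)$,

$$
D^\pm(1)=\Phi P_K\big[f(x\pm\varsigma e_K)-f(x)\big],\qquad
\Sigma(1)=\varsigma^2\,\Phi P_K\Big[e_K^2\int_{-1}^1(1-|b|)f''(x+b\varsigma e_K)\,db\Big].
$$

Thus $M_1\le Lh\varsigma$. Since $f''$ is bounded and continuous, (15) shows that the last integral tends to $f''(z_0)$ in $\mathsf X$ as $\eta\to0$, uniformly in the mesh and the noise.

Replace $\Sigma$ by $-\Sigma$ if $f''(z_0)<0$. We have $\|e_K^2\|=\sqrt{3/2}$ and $\langle e_K^2\rangle\ge2\sqrt2/\pi$. Therefore

$$
\|\Sigma(1)\|\le h\varsigma^2|f''(z_0)|\big(\sqrt{3/2}+o(1)\big),\qquad
\sqrt2\,\langle\Sigma(1)\rangle\ge h\varsigma^2|f''(z_0)|\big(4/\pi-o(1)\big).
$$

As $4/\pi>\sqrt{3/2}$, for small $\eta$ we get $\Sigma(1)\in\mathcal C$ and $\langle\Sigma(1)\rangle\ge ch\varsigma^2$.

**Step 4: alignment.** Use $z_+$ in blocks $1,\dots,j_1$, where $j_1$ is the first $j\ge1$ with $M_{j+1}>M_j/2$. For $j\le j_1$ we have $M_j\le2^{1-j}Lh\varsigma$, so both $D^\pm$ satisfy (16), with potentials $V^\pm$.

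The process $\Sigma$ satisfies (16) with potential $V^+$ and, up to sign, the extra forcing $P_K[(V^--V^+)D^-](\lfloor s\rfloor_h)$. The expression in brackets has $L^1$ norm at most $CM_j^2$. By (9) and Gronwall's inequality, this forcing changes $\Sigma(j+1)$ by at most $CM_j^2\le Ch^2\varsigma^2$ in norm.

As long as $\langle\Sigma(j)\rangle\ge ch\varsigma^2$, this change is at most $C\eta\|\Sigma(j)\|$. So (18) and (19) apply to $\Sigma$. By induction, $\Sigma(j)\in\mathcal C$ and

$$
2M_j\ge\langle\Sigma(j)\rangle\ge\langle\Sigma(1)\rangle\ge ch\varsigma^2\qquad(1\le j\le j_1+1).
$$

Comparison with the upper bound on $M_j$ gives $j_1\le C\log(K/h)$.

Let $D$ be the one of $D^\pm$ that attains $M_{j_1+1}$. By (18),

$$
\|D(j_1+1)^\perp\|\le M_{j_1}/4<\|D(j_1+1)\|/2 .
$$

After a change of sign if necessary, $D(j_1+1)\in\mathcal C$ and $ch\varsigma^2\le\langle D(j_1+1)\rangle\le\eta$.

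**Step 5: growth and holding.** In each block $j>j_1$ use $z_+$ if $\langle D(j)\rangle<\eta$, and $z_-$ otherwise. By (19) and induction, $D(j)\in\mathcal C$ and $\langle D(j)\rangle\le3\eta$, so (16) remains valid.

The sequence $\langle D(j)\rangle$ grows geometrically until it reaches $\eta$. This happens before a deterministic integer time $j_2\le C\log(K/h)$. From then on it stays at or above $G_-\eta/2$. By (20), $D(s,1/3)\ge c\eta$ on the second half of every block $j$ with $j_2\le j<\lfloor t\rfloor$. If $t\ge2j_2+2$, these half-blocks contain at least $n/4$ observation times.

**Step 6: conclusion.** Mesh 2 gives the same values for $W$ and $W\pm\Psi$. By the triangle inequality, on the event of Step 1 we therefore have

$$
\bar d(W)+\max_\pm\bar d(W\pm\Psi)\ge c\eta/4 .
$$

Let $p_1=\mathsf P(\bar d\ge c\eta/8\mid\theta)$. Since $\int\|\Psi'\|^2ds\le1$, the Cameron–Martin formula and the Cauchy–Schwarz inequality show that each event $\{\bar d(W\pm\Psi)\ge c\eta/8\}$ has probability at most $\sqrt{e\,p_1}$. Hence $p_0^t\le5\sqrt{p_1}$. Fix $\eta$, and take $m$ large. ∎

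### A.5 Proof of Theorem 1

The constants below do not depend on $\tau$ or $\delta$. For each $m$, the conclusion of Proposition 2 is a countable family of measurable conditions on $\theta$. By (A2), for some $m$ it holds on a set of positive prior mass. So there are $c_0,\epsilon_0>0$ and $C_0,C_1\ge1$ such that

$$
\mathsf P(\bar d\ge c_0)\ge2e^{-C_1t}
$$

whenever $\epsilon\le\epsilon_0$ and $t\ge C_0\log(K/h)$. In particular $t\ge1$.

By Lemma 1,

$$
\frac1n\sum_p\max_{0\le i\le k}|m_p(i)|^2\le\frac Ct\sum_{j<\lceil t\rceil}(1+\chi_j^2).
$$

Let $\mathcal G$ be the event that the left side is at most $R^2$. By (10) and Chernoff's bound, we can fix $R$ so that $\mathsf P(\mathcal G^c\mid\theta)\le e^{-C_1t}$ for all $\theta$. Let $\mathsf Q$ be $\mathsf P$ conditioned on $\mathcal G\cap\{\bar d\ge c_0\}$. Then $\mathsf P\ge e^{-C_1t}\mathsf Q$.

**Lower bound on $\check Z$.** Write the data as $Y_p=m_p^\star+\tau\zeta_p$, and condition on the true signal $m^\star$. Outside an event of probability $e^{-t}$ we have $\sum_p|m_p^\star|^2\le R^2n$, whatever the true parameter. Let $J^\star$ be the conditional density of the data, and put $\mu_p(i)=m_p(i)-m_p^\star$. Under $\mathsf Q$ we have $\sum_p\max_i|\mu_p(i)|^2\le4R^2n$. Jensen's inequality gives

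$$
\log\frac{\check Z}{J^\star}\ge-C_1t-\frac{2R^2n}{\tau^2}+\frac{\Gamma(\zeta)}{\tau},\qquad
\Gamma(\zeta)=\mathsf Q\Big(\sum_p\max_{1\le i\le k}\zeta_p\cdot\mu_p(i)\Big).
$$

For a standard Gaussian vector $\zeta_1$, the mean of $\max(\zeta_1\cdot\mu,\zeta_1\cdot\mu')$ is $|\mu-\mu'|/\sqrt{2\pi}$. So $\Gamma$ has mean at least $c_0n/\sqrt{2\pi}$. It is also Lipschitz with constant $2R\sqrt n$. By Gaussian concentration,

$$
\mathbb P\big(\Gamma<c_0n/3\mid m^\star\big)\le\exp\big(-c_0^2n/(3200R^2)\big).
$$

Put $r=c_0/20$. Choose $\tau_0\ge1$ and $\kappa_0>0$ so that

$$
C_1\kappa_0+\frac{2R^2}{\tau_0}\le\frac{c_0}{12},\qquad
\kappa_0\le\min\Big\{2r,\ \frac{c_0^2}{3200R^2}\Big\}.
$$

For $\tau\ge\tau_0$ and $\tau\delta\le\kappa_0$ we conclude that, with probability at least $1-2e^{-t}$,

$$
\check Z/J^\star\ge e^{5rn/\tau}.
\tag{21}
$$

**Upper bound on the two sets.** Let $F$ be $\{\bar d\le r\}$ or $\{\theta\in\Theta_\beta\}$. Then

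$$
\mathbb E\Big[\frac{\mathsf P(\check J1_F)}{J^\star}\,\Big|\,m^\star\Big]
=\mathsf P\Big(1_F\int\check J\,dy\Big)\le e^{2rn/\tau}.
$$

For the first set this follows from (6). For the second it follows from (6) and (14), once $\epsilon\le\epsilon_1(\beta,\tau,\delta)$.

By Markov's inequality, $\mathsf P(\check J1_F)/J^\star\le e^{4rn/\tau}$ outside an event of probability $e^{-2rn/\tau}\le e^{-t}$. Dividing by (21) gives $\xi_n(F)\le e^{-rn/\tau}$ with probability at least $1-3e^{-t}$. ∎
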